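\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}
\setlist{nosep,leftmargin=*}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\TB}{\mathcal{T}}
\newcommand{\AB}{\mathcal{A}}
\newcommand{\RS}{\mathcal{R}}
\newcommand{\DM}{\mathcal{D}}
\newcommand{\HB}{\mathcal{H}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\ALCHI}{\mathcal{ALCHI}}
\newcommand{\APT}{\textsc{APT}}
\newcommand{\Ind}{\mathrm{Ind}}
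\newcommand{\len}{\mathrm{len}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\fil}{\mathrm{fill}}
\newcommand{\sn}[1]{\mathit{#1}}

\title{\bfseries\Large Uniform Plan Bounds over Temporal Dynamic Knowledge Graphs:\\
Undecidability with One Action}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The planner of Sharafi and Shahbazi for Temporal Dynamic Knowledge Graphs is run with a bound on the length of plans and a bound on how often planning alternates with reasoning in the ontology. We ask whether, for a given terminology, set of actions and goal, some bound is sufficient for \emph{every} initial ABox. We consider actions that only insert class assertions about their participants. We prove that the question is undecidable, for length and for depth, already for the single action $\sn{Ready}(x)\Rightarrow\sn{Done}(x)$ and terminologies that consist of Datalog axioms and one covering axiom, so that no state is ever inconsistent. The reason is topological. From a loop in a finite simplicial complex we build a terminology whose least sufficient bound is one less than the side of the smallest square grid that fills the loop. A bound therefore exists iff the loop is contractible, and finite bounds outgrow every computable function. In contrast, for $\ALCHI$ terminologies that admit no inconsistent ABox and come with Datalog rewritings, the question is decidable and the least bound is computable. Finally, we fix the disjunctive part of the terminology to be a colouring test with a finite binary template. The question is then decidable for every template of bounded width and undecidable for every template on the hard side of the constraint satisfaction dichotomy. For undirected graphs this is a complete classification; tractable templates of unbounded width remain open.
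\end{abstract}

\section{Introduction}
\label{sec:intro}

A Temporal Dynamic Knowledge Graph (TDKG) is a description-logic knowledge base whose ABox is changed by actions, the preconditions of an action being evaluated under entailment. Sharafi and Shahbazi \cite{source} give a planner for TDKGs, called \APT{}, that alternates between planning and abduction. It takes a bound $d$ on the length of a sub-plan and a bound $R$ on the depth of the alternation. They show that every depth $n$ is needed by some TDKG \cite[Proposition~7.4]{source}, using a terminology and a set of rules that grow with $n$. In an application, however, the terminology, the actions and the goal are written once, and it is the data that vary. We call the fixed part a \emph{domain}. Whoever has to choose $d$ and $R$ for a domain faces three questions.

\begin{itemize}
\item \emph{Is some bound enough?} Is there a number $n$ such that every ABox that has a plan at all has one of length, or of depth, at most $n$?
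\item \emph{How large is it?} If such a number exists, can it be estimated from the size of the domain?
\item \emph{What does the answer depend on?} Which features of the ontology make these questions hard?
\end{itemize}

We study them for actions that neither delete nor create anything and insert only class assertions. There is reason to expect decidability here. Without an ontology such actions form a monadic Datalog program, and boundedness of these programs is decidable \cite{cgkv}. Without actions, containment and first-order rewritability of queries over $\ALC$ ontologies are decidable \cite{bclw,bourhislutz,fkl}. We show that the combination is undecidable, with one action.

\paragraph{Approach.} Our main constructions use no negation, no inequality and no functional roles, so we do not try to force the ABox to be a grid. We obtain the grid from the cost of plans instead. If two independent tasks each need $n$ actions, then the numbers of actions needed to reach an individual in the two tasks are coordinates, and they map the ABox, whatever its shape, into the square $\{0,\dots,n\}^2$. The goal requires that one task is finished and that the reasoner refutes all colourings of the ABox. A correct colouring of the square can be pulled back to the ABox. Long plans are therefore needed exactly when large squares cannot be coloured. With a suitable choice of colours, colouring a square means contracting a loop.

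\paragraph{A running example.} Take four colours arranged in a cycle. Neighbouring individuals must have equal or consecutive colours, and the four sides of the square may use only the four pairs of consecutive colours, in cyclic order. No square can be coloured, because a disc does not retract to its boundary. The resulting domain needs arbitrarily long plans. Now add a fifth colour that is compatible with all others but is not allowed on the sides. Then a square of side $2$ can be coloured, and every solvable ABox, of any size, has a plan with at most one action (Example~\ref{ex:wheel}).

\paragraph{Contributions.} All statements concern actions that only insert class assertions about their participants, and all hold for both length and depth.
\begin{enumerate}[label=\textbf{C\arabic*.}]
\item An exact formula for the least sufficient bound in a family of domains with one action, Datalog axioms and one covering axiom (Theorem~\ref{thm:exact}). It follows that the existence of a bound is undecidable, and that no computable function of the size of a domain dominates the finite bounds (Theorem~\ref{thm:main}).
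\item Decidability, and computability of the least bound, for $\ALCHI$ terminologies that admit no inconsistent ABox and are given with Datalog rewritings (Theorem~\ref{thm:dec}). Neither of these two hypotheses can be dropped (Theorem~\ref{thm:main}, Proposition~\ref{prop:conflict}).
\item For domains whose disjunctive part is a fixed colouring test, decidability for all templates of bounded width and undecidability for all templates on the hard side of the constraint satisfaction dichotomy (Theorem~\ref{thm:templates}). For an undirected graph as template, the problem is decidable iff the graph is bipartite or has a loop (Corollary~\ref{cor:graphs}).
\end{enumerate}

\paragraph{Organisation.} Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} defines the problems. Section~\ref{sec:frames} contains the topology that we need. Sections~\ref{sec:one}, \ref{sec:dec} and~\ref{sec:templates} prove C1, C2 and C3, and Section~\ref{sec:discussion} lists what remains open.

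\section{Related Work}
\label{sec:related}

\paragraph{Planning with ontologies.} Work on knowledge and action bases \cite{ekab,borgwardt}, on ontology-mediated planning \cite{john} and on TDKGs \cite{source} asks whether a plan exists from a given initial state. Ahmetaj et al.\ \cite{ahmetaj} also quantify over initial databases, with the length bound supplied as input. We quantify over the bound as well, and we know of no earlier study of this question for planning with ontologies. Our single action has the form of the trigger rules analysed by Donini et al.\ \cite{donini}.

\paragraph{Boundedness.} Whether a recursion ends after a number of steps that is independent of the data is undecidable for Datalog \cite{gmsv} and decidable for monadic Datalog \cite{cgkv}. Blumensath, Otto and Weyer \cite{bow} prove decidability for monadic second-order (MSO) recursion over trees and transfer it to logics with tree-like models. Section~\ref{sec:dec} follows their method, and it uses their theorem and one of Colcombet and L\"oding \cite{cl}. Our negative results concern a recursion that is monadic and preserved under homomorphisms; all that it adds to monadic Datalog is one test that involves disjunction.

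\paragraph{Ontologies and constraint satisfaction.} The description of colouring problems by terminologies comes from \cite{lutzwolter,bclw}. First-order definability is decidable for finite-template constraint satisfaction problems \cite{llt}, for monadic disjunctive Datalog \cite{fkl} and for its guarded extension \cite{bpr}. These results do not settle our question, since a bounded plan may leave an unbounded amount of work to the reasoner. Products with reflexive paths, a one-dimensional form of our squares, already appear in \cite{llt}. Schnider and Weber \cite{schnider} and Meyer \cite{meyer} show that projected solution spaces of hard templates can have arbitrary topology, which is close in spirit to Section~\ref{sec:templates}. Larrauri \cite{larrauri} proves that several meta-problems for promise constraint satisfaction are undecidable.

\paragraph{Contractibility.} Gafni and Koutsoupias \cite{gafni} and Herlihy and Rajsbaum \cite{herlihy} derive the undecidability of solvability of distributed tasks from that of loop contractibility, by simplicial approximation. Section~\ref{sec:frames} is this known argument, written for squares. Mapping a space into a square by its distances from two sides is a classical device of metric geometry \cite{besicovitch}. What we add is the link between these ideas and the plans over an arbitrary ABox.

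\section{Preliminaries}
\label{sec:prelim}

\subsection{Knowledge bases}

Terminologies are written in $\ALCHI$, the fragment of $\mathcal{SROIQ}$ that extends $\ALC$ by inverse roles and role inclusions. An \emph{ABox} $\AB$ is a finite non-empty set of assertions $A(a)$ and $R(a,b)$, where $A$ is a class name and $R$ a role name. Its individuals form the set $\Ind(\AB)$. It is a \emph{$\Sigma$-ABox} if all its class and role names lie in $\Sigma$. A terminology is \emph{conflict-free} if it is consistent with every ABox. We use two standard facts about $\ALCHI$. Entailment of assertions is preserved under homomorphisms of ABoxes. A consistent knowledge base entails a role assertion iff the assertion follows from a stated one by role inclusions.

A \emph{Datalog axiom} is a role inclusion, or an inclusion $C\sqsubseteq A$ in which $A$ is a class name and $C$ is built from class names and $\top$ by $\sqcap$ and by existential restrictions on roles and inverse roles. A \emph{covering axiom} has the form $\top\sqsubseteq\bigsqcup_{v\in V}C_v$ with class names $C_v$ and $V\neq\emptyset$.

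Suppose that $\TB$ consists of this covering axiom and of Datalog axioms. A \emph{colouring} of $\AB$ is a map $\chi:\Ind(\AB)\to V$. Let $\II_\chi$ be the least interpretation with domain $\Ind(\AB)$ that satisfies $\AB$, all assertions $C_{\chi(a)}(a)$ and the Datalog axioms.

\begin{lemma}[Entailment by colourings]\label{lem:col}
Such a terminology $\TB$ is conflict-free, and an assertion about individuals of $\AB$ is entailed by $\langle\TB,\AB\rangle$ iff it holds in $\II_\chi$ for every colouring $\chi$.
\end{lemma}
\begin{proof}
Every $\II_\chi$ is a model. Given any model $\II$, choose $\chi$ with $a^\II\in C_{\chi(a)}^\II$ for all $a$. By induction on derivations, $a\mapsto a^\II$ is a homomorphism from $\II_\chi$ to $\II$.
\end{proof}

\subsection{Domains and plans}

A \emph{pattern} is a finite set of atoms $A(x)$ and $R(x,y)$ over variables. It \emph{holds} in a state if some assignment of individuals to its variables makes all its atoms entailed.

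\begin{definition}[Domain]
An \emph{action} is a rule $P\Rightarrow I$, where the pattern $P$ lists the \emph{preconditions} and $I$ is a non-empty set of class atoms over variables of $P$. A \emph{domain} $\DM=\langle\TB,\RS,G,\Sigma\rangle$ consists of a terminology, a finite set of actions, a goal pattern and a finite vocabulary $\Sigma$ for initial ABoxes.
\end{definition}

An \emph{instance} of an action replaces its variables by individuals of the ABox. It is applicable if all its preconditions are entailed, and applying it adds the instantiated atoms of $I$ to the ABox. A \emph{plan} for $\AB$ is a sequence of successively applicable instances such that all states are consistent and $G$ holds in the last one. An ABox is \emph{solvable} if it has a plan. This is the case of \cite{source} in which an action has one rule, the variables of the rule are its participants, and plans make no assumptions. We omit the assertions that schedule events, whose vocabulary does not occur in our terminologies.

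\begin{definition}[Length and depth]
A division of a plan into consecutive blocks, called \emph{rounds}, is \emph{legal} if every precondition of every instance is entailed at the start of its round or is inserted earlier in that round. For a solvable $\AB$, let $\len(\AB)$ be the least number of instances in a plan, and $\dep(\AB)$ the least number of rounds in a legal division of a plan. The empty plan has no rounds. Put
\[
\len(\DM)=\sup_\AB\len(\AB),\qquad \dep(\DM)=\sup_\AB\dep(\AB),
\]
where $\AB$ ranges over the solvable $\Sigma$-ABoxes and $\sup\emptyset=0$. The two \emph{uniform bound problems} ask, for a given $\DM$, whether $\len(\DM)$ is finite and whether $\dep(\DM)$ is finite.
\end{definition}

Clearly $\dep(\AB)\le\len(\AB)$. A new round begins when an action needs a consequence that the reasoner draws from earlier effects, so depth is a semantic counterpart of the recursion of \APT{}. The plan of \cite[Example~7.3]{source}, which is found with two abductions, has three rounds.

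Length is tied to the planner directly. Without deleting actions, \APT{} returns only plans with at most $(R+1)d$ actions \cite[Proposition~7.2]{source}. If $\len(\DM)=\infty$, then for every choice of $d$ and $R$ there is a solvable ABox for which it finds no plan without assumptions. If $\len(\DM)$ is finite, then exhaustive search with $d=\len(\DM)$ finds a plan for every solvable $\Sigma$-ABox.

\section{Frames and Their Fillings}
\label{sec:frames}

From now on $i$ ranges over $\{1,2\}$ and $b$ over $\{0,1\}$. Two points $p,q\in\mathbb N^2$ are \emph{close} if $|p_i-q_i|\le1$ for both $i$.

\begin{definition}[Frame, filling]
A \emph{frame} $F$ consists of a finite non-empty set $V$, a reflexive and symmetric relation $E$ on $V$, and four sets $V_i^b\subseteq V$. For $k\ge0$, a \emph{$k$-filling} of $F$ is a map $g:\{0,\dots,k\}^2\to V$ such that
\begin{enumerate}[label=(F\arabic*)]
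\item $(g(p),g(q))\in E$ whenever $p$ and $q$ are close, and
\item $g(p)\in V_i^b$ whenever $p_i=bk$.
\end{enumerate}
Let $\fil(F)$ be the least $k$ for which a $k$-filling exists, and $\infty$ if there is none.
\end{definition}

If $g$ is a $k$-filling, then $p\mapsto g(\min(p_1,k),\min(p_2,k))$ is a $(k+1)$-filling. So a $k$-filling exists iff $k\ge\fil(F)$.

Let $K$ be a finite \emph{flag} complex, that is, a simplicial complex in which any pairwise adjacent vertices span a simplex. Let $\gamma$ be a chordless simple cycle in $K$ with at least four edges. Cut $\gamma$ at four vertices into arcs $\gamma_1^0,\gamma_2^0,\gamma_1^1,\gamma_2^1$, in cyclic order. The \emph{loop frame} $F(K,\gamma)$ has the vertices of $K$ as $V$, the relation ``equal or adjacent'' as $E$, and the vertices of $\gamma_i^b$ as $V_i^b$. Each $V_i^b$ has at least two elements. Opposite arcs are disjoint, so $\fil(F(K,\gamma))\ge1$.

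\begin{lemma}[Fillings are contractions]\label{lem:top}
$\fil(F(K,\gamma))$ is finite iff $\gamma$ is contractible in $K$.
\end{lemma}
\begin{proof}
Let $g$ be a $k$-filling. Triangulate $[0,k]^2$ by cutting each unit square along a diagonal. By (F1) and because $K$ is flag, $g$ extends to a simplicial map into $K$. By (F2) and because $\gamma$ has no chords, the side $p_i=bk$ is mapped into $\gamma_i^b$. Each corner goes to the only common vertex of two consecutive arcs. So each side is mapped to a path inside its arc that joins the ends of the arc, and this path is homotopic to the arc with the ends fixed. Hence $\gamma$ is homotopic to the image of the boundary of the square, which is contractible.

Conversely, let $\gamma$ be contractible. Then there is a continuous map $f$ from $[0,1]^2$ to $K$ that takes the side $x_i=b$ into $\gamma_i^b$. The open stars of the vertices cover $K$. By the Lebesgue number lemma there is $k\ge1$ such that, for each $p\in\{0,\dots,k\}^2$, the points within maximum-norm distance $1/k$ of $p/k$ are mapped into the open star of one vertex $g(p)$. If $p$ and $q$ are close, then $f(p/k)$ lies in the open stars of $g(p)$ and of $g(q)$. Both are therefore vertices of the smallest simplex that contains $f(p/k)$, which gives (F1). If $p_i=bk$, this simplex belongs to $\gamma_i^b$, which gives (F2).
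\end{proof}

\begin{corollary}\label{cor:fill}
It is undecidable whether a given loop frame $F$ has $\fil(F)<\infty$.
\end{corollary}
\begin{proof}
Fix a finite group presentation with undecidable word problem \cite{novikov,boone}. Given a word $u$, add a generator $z$ and the relator $zu^{-1}$. Triangulate the presentation complex so that the circle of $z$ is a subcomplex, and pass to the barycentric subdivision. The result is a flag complex in which this circle is a chordless cycle with at least six edges. The cycle is contractible iff $u=1$ in the group. Apply Lemma~\ref{lem:top}.
\end{proof}

\section{One Action and One Covering Axiom}
\label{sec:one}

\subsection{The domain of a frame}

Let $F$ be a frame. We use the roles $\sn{adj}$, $\sn{has}$, $\sn{pos}_1$, $\sn{pos}_2$ and the classes $\sn{Ready}$, $\sn{Done}$, $\sn{Goal}$, $\sn{Side}_i^b$ and $C_v$ for $v\in V$. Let $\sn{Cell}$ abbreviate $\exists\sn{pos}_1.\top\sqcap\exists\sn{pos}_2.\top$. A \emph{defect} is one of the concepts
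\[
\sn{Cell}\sqcap C_u\sqcap\exists\sn{adj}.(\sn{Cell}\sqcap C_v)\ \text{ with }(u,v)\notin E,
\qquad
\sn{Cell}\sqcap\sn{Side}_i^b\sqcap C_v\ \text{ with }v\notin V_i^b .
\]
The terminology $\TB_F$ contains the following axioms, for both $i$, for $\rho\in\{\sn{adj},\sn{adj}^-\}$ and for every defect $D$:
\begin{align}
\top&\sqsubseteq\textstyle\bigsqcup_{v\in V}C_v,\label{ax:cover}\\
\exists\sn{pos}_i^-.\sn{Side}_i^0&\sqsubseteq\sn{Done},\label{ax:start}\\
\exists\sn{pos}_i^-.\exists\rho.\exists\sn{pos}_i.\sn{Done}&\sqsubseteq\sn{Ready},\label{ax:step}\\
\exists\sn{has}.D\ \sqcap\ \exists\sn{has}.(\sn{Side}_i^1\sqcap\exists\sn{pos}_i.\sn{Done})&\sqsubseteq\sn{Goal}.\label{ax:goal}
\end{align}
All axioms except \eqref{ax:cover} are Datalog axioms. The domain $\DM_F$ has the terminology $\TB_F$, the single action
\[
\sn{Ready}(x)\Rightarrow\sn{Done}(x)
\]
and the goal $\{\sn{Goal}(x)\}$. Its vocabulary $\Sigma$ consists of all the names above except the $C_v$.

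\subsection{The exact bound}

\begin{theorem}[The least bound]\label{thm:exact}
If $\fil(F)\ge1$, then $\len(\DM_F)=\dep(\DM_F)=\fil(F)-1$, where $\infty-1=\infty$.
\end{theorem}
\begin{proof}
We use Lemma~\ref{lem:col} throughout. The extensions of $\sn{Done}$ and $\sn{Ready}$ in $\II_\chi$ do not depend on $\chi$. The extensions of the defects depend on $\chi$, but not on the actions that have been applied.

\emph{Upper bound.} Let $\AB$ be a solvable $\Sigma$-ABox with $\len(\AB)=n\ge1$. We show that $F$ has no $n$-filling. Let $r$ be an individual for which $\sn{Goal}(r)$ is entailed after some plan. This assertion is not in $\AB$, since $n\ge1$, so it is derived by \eqref{ax:goal} in every $\II_\chi$. Hence
\begin{equation}\label{eq:defect}
\text{under every colouring, some $\sn{has}$-successor of $r$ belongs to a defect.}
\end{equation}
For an individual $a$, let $\ell(a)\in\mathbb N\cup\{\infty\}$ be the least number of actions that, applied to $\AB$, make $\sn{Done}(a)$ entailed. Call an individual a \emph{cell} if it has a $\sn{pos}_1$-successor and a $\sn{pos}_2$-successor. For a cell $x$, let $\ell_i(x)$ be the minimum of $\ell$ over its $\sn{pos}_i$-successors. For cells $x$ and $y$ we have:
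\begin{enumerate}[label=(\alph*)]
\item If $\sn{adj}(x,y)\in\AB$, then $\ell_i(y)\le\ell_i(x)+1$ and $\ell_i(x)\le\ell_i(y)+1$. Indeed, once a $\sn{pos}_i$-successor of one cell is in $\sn{Done}$, all $\sn{pos}_i$-successors of the other are in $\sn{Ready}$ by \eqref{ax:step}.
\item If $\sn{Side}_i^0(x)\in\AB$, then $\ell_i(x)=0$, by \eqref{ax:start}.
\item If $\sn{Side}_i^1(x)\in\AB$ and $\sn{has}(r,x)\in\AB$, then $\ell_i(x)\ge n$. Indeed, by \eqref{eq:defect} and \eqref{ax:goal}, any action sequence that puts a $\sn{pos}_i$-successor of $x$ into $\sn{Done}$ is a plan.
\end{enumerate}
Suppose that $g$ is an $n$-filling. Colour each cell $x$ by
\[
\chi(x)=g\bigl(\min(\ell_1(x),n),\ \min(\ell_2(x),n)\bigr),
\]
and colour the other individuals arbitrarily. By (a) and (F1), no individual belongs to a defect of the first kind. By (b), (c) and (F2), no $\sn{has}$-successor of $r$ belongs to a defect of the second kind. This contradicts \eqref{eq:defect}. Thus $n<\fil(F)$, and $\len(\DM_F)\le\fil(F)-1$.

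\emph{Lower bound.} Let $k<\fil(F)$. The ABox $\AB_k$ has as individuals a root $r$, the points $p\in\{0,\dots,k\}^2$ and markers $m_0,\dots,m_k$. Its assertions are $\sn{has}(r,p)$ and $\sn{pos}_i(p,m_{p_i})$ for all $p$, $\sn{adj}(p,q)$ for all close $p,q$, and $\sn{Side}_i^b(p)$ whenever $p_i=bk$. A colouring under which no point belongs to a defect would be a $k$-filling, so \eqref{eq:defect} holds. The goal therefore holds in a state iff $\sn{Done}(m_k)$ is entailed.

Initially only $m_0$ is in $\sn{Done}$. If $j<k$ is the largest index of a marker in $\sn{Done}$, then $m_{j+1}$ is in $\sn{Ready}$ and no marker with a larger index is. So $\AB_k$ is solvable. The action does not insert $\sn{Ready}$, so one round raises the largest index by at most one. Hence $\dep(\AB_k)\ge k$. Together with $\dep\le\len$ this proves the theorem.
\end{proof}

\begin{example}[Four colours and five]\label{ex:wheel}
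Let $K$ be the cycle $00,10,11,01$ with $\gamma=K$ and $V_i^b=\{v\mid v_i=b\}$. The cycle is not contractible, so no bound is sufficient for its domain. Now add a vertex $c$ adjacent to these four, together with the four triangles. The rows
\[
(00,\,00,\,10),\qquad(01,\,c,\,10),\qquad(01,\,11,\,11),
\]
for $p_2=0,1,2$, form a $2$-filling. There is no $1$-filling, since $00$ and $11$ are not adjacent. The least sufficient bound is now $1$.
\end{example}

\begin{theorem}[Undecidability]\label{thm:main}
Consider domains whose only action is $\sn{Ready}(x)\Rightarrow\sn{Done}(x)$, whose goal is $\{\sn{Goal}(x)\}$, and whose terminology consists of Datalog axioms and one covering axiom.
\begin{enumerate}[label=(\alph*)]
\item Both uniform bound problems are undecidable for these domains.
\item For every computable $f:\mathbb N\to\mathbb N$ there is such a domain with $f(|\DM|)<\dep(\DM)=\len(\DM)<\infty$.
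\end{enumerate}
With the same action and goal, (a) and (b) also hold for conflict-free $\ALC$ terminologies when $\Sigma$ contains every class and role name of the domain.
\end{theorem}
\begin{proof}
(a) follows from Theorem~\ref{thm:exact} and Corollary~\ref{cor:fill}. If (b) failed for $f$, a loop frame $F$ would have a filling iff it had an $(f(|\DM_F|)+1)$-filling. This can be tested by trying all maps, contrary to Corollary~\ref{cor:fill}.

For the last claim we hide the colours from the ABox, an idea taken from \cite{lutzwolter,bclw}. Replace each $C_v$ by $\forall r_v.Z$, with fresh roles $r_v$ and a fresh class $Z$. Let $\AB$ be any ABox, and let $\II_\chi$ be defined from $\TB_F$ as before. Every model of the new terminology and $\AB$ still determines a colouring $\chi$ and satisfies all assertions about $\sn{Done}$, $\sn{Ready}$ and $\sn{Goal}$ that hold in $\II_\chi$. Conversely, $\II_\chi$ becomes a model if we put all individuals into $Z$, add one element $z$ outside $Z$, and add $r_v(a,z)$ for all individuals $a$ and all $v\neq\chi(a)$. So the new terminology is conflict-free, entailment of these three classes is unchanged, and the proof of Theorem~\ref{thm:exact} applies. Finally, the inverse roles are removed by rewriting $\exists R^-.C\sqsubseteq C'$ as $C\sqsubseteq\forall R.C'$.
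\end{proof}

For the domains $\DM_F$, each particular bound can be checked by a finite search for a filling. Only the existence of a bound is undecidable.

\subsection{A consequence for first-order separation}

We record a by-product that does not mention actions. View a loop frame $F$ as a structure that interprets $\sn{adj}$ by $E$ and $\sn{Side}_i^b$ by $V_i^b$. Call a finite structure of this signature \emph{crossed} if, for some $i$, a connected component of the undirected graph of $\sn{adj}$ meets both $\sn{Side}_i^0$ and $\sn{Side}_i^1$. A structure that is not crossed has a homomorphism to $F$: send each component to a suitable one of the four cut vertices.

\begin{corollary}\label{cor:sep}
It is undecidable, given a loop frame $F$, whether some first-order sentence is true in all finite structures without a homomorphism to $F$ and false in all finite structures that are not crossed.
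\end{corollary}
\begin{proof}
We show that such a sentence exists iff $\fil(F)<\infty$. If $g$ is a $k$-filling, take the sentence ``for some $i$, the distance between $\sn{Side}_i^0$ and $\sn{Side}_i^1$ is less than $k$''. It is true only in crossed structures. Where it is false, $x\mapsto g(\min(d_1(x),k),\min(d_2(x),k))$ is a homomorphism to $F$, with $d_i$ the distance from $\sn{Side}_i^0$.

Now let $\fil(F)=\infty$, and fix a quantifier rank. Let $U$ consist of two disjoint reflexive undirected paths of length $k$, each with one end marked $0$ and the other marked $1$. Let $U'$ consist of two such paths with the marks $0,0$ and $1,1$. For large $k$, Hanf's theorem \cite{libkin} shows that $U$ and $U'$ agree on all sentences of the given rank. Turn $U\times U$ and $U'\times U'$ into structures by defining $\sn{adj}$ componentwise and letting $\sn{Side}_i^b$ hold where component $i$ has the mark $b$. They agree on the same rank, as one sees by playing the Ehrenfeucht--Fra\"iss\'e game in each component. A homomorphism from the first to $F$ would give a $k$-filling, and the second is not crossed.
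\end{proof}

The structures that are not crossed are those with a homomorphism to the structure on $\{0,1\}^2$ in which $\sn{adj}$ is equality and $\sn{Side}_i^b=\{v\mid v_i=b\}$. So first-order solvability of finite promise constraint satisfaction problems, as studied in \cite{mottet}, is undecidable, whereas without a promise it is decidable \cite{llt}.

\section{Terminologies with Datalog Rewritings}
\label{sec:dec}

\subsection{Decidability}

Call a class a \emph{fluent} if some action inserts it. A \emph{Datalog rewriting} of a class $A$ is a Datalog program, without negation, inequality or constants, that computes the entailed instances of $A$ on every ABox over $\Sigma$ and the fluents. For Horn terminologies such programs can be computed \cite{eiter}.

\begin{theorem}[Decidability]\label{thm:dec}
Given a domain with a conflict-free $\ALCHI$ terminology, together with Datalog rewritings of the classes in its preconditions and its goal, one can compute $\len(\DM)$ and $\dep(\DM)$ as elements of $\mathbb N\cup\{\infty\}$.
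\end{theorem}

The proof reduces the problem to trees and then applies two known results.

\begin{theorem}[\cite{bow} for (a), \cite{cl} for (b)]\label{thm:trees}
Over finite labelled binary trees the following are decidable.
\begin{enumerate}[label=(\alph*)]
\item Given an MSO formula $\varphi(X,x)$ that is positive in $X$: is there $n$ such that, on every tree, the iteration of $\varphi$ from $\emptyset$ reaches its least fixed point within $n$ steps?
\item Given an MSO formula $\psi(X)$: is there $n$ such that every tree that satisfies $\exists X\,\psi(X)$ has a witness $X$ with at most $n$ elements?
\end{enumerate}
\end{theorem}

Part (b) is the boundedness problem for the formula $\neg\exists X\,\psi\vee\exists X(\psi\wedge|X|\le N)$ of cost monadic logic.

\begin{lemma}[Tree-like ABoxes are the worst case]\label{lem:tw}
Under the hypotheses of Theorem~\ref{thm:dec} one can compute $t$ such that the suprema $\len(\DM)$ and $\dep(\DM)$ do not change when only ABoxes of treewidth less than $t$ are considered.
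\end{lemma}
\begin{proof}
No state is inconsistent and entailment is monotone. So an ABox is solvable iff the goal holds after all applicable instances have been applied exhaustively. This is expressed by one Datalog program. It has an intensional predicate for the stated instances of each fluent, runs the rewritings on these predicates, derives role atoms by the role inclusions, and has rules for the actions and the goal. Let $t$ be the largest number of variables in a rule of this program.

Let $\AB$ be solvable, and take a ground proof tree for the goal. For each individual, consider the nodes whose rule instance mentions it, and give the individual a separate name in each connected part of this set of nodes. The extensional assertions of the renamed tree form a $\Sigma$-ABox $\AB'$. The tree proves that $\AB'$ is solvable, it is a tree decomposition of $\AB'$ with bags of size at most $t$, and undoing the renaming is a homomorphism from $\AB'$ to $\AB$. Since entailment is preserved and no state is inconsistent, this homomorphism maps plans to plans and legal divisions to legal divisions. Hence $\len(\AB)\le\len(\AB')$ and $\dep(\AB)\le\dep(\AB')$.
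\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
The $\Sigma$-ABoxes of treewidth less than $t$ are obtained by an MSO interpretation from an MSO-definable set of finite labelled binary trees \cite{courcelle}. By padding the trees we may assume that each possible fluent assertion is represented by its own node. A set $X$ of inserted assertions is then a set of nodes. Instance queries under $\ALCHI$ translate effectively into monadic disjunctive Datalog \cite{bclw}, and hence into MSO. So entailment of an atom by $\AB\cup X$ is MSO-definable with the parameter $X$. As least fixed points of monotone MSO operators are MSO-definable, so is solvability.

\emph{Depth.} Let $\Phi(X)$ be the least set $Y\supseteq X$ that contains the insertions of every instance each of whose preconditions is entailed by $\AB\cup X$ or lies in $Y$. This is the most that one round can insert after $X$, and one round can insert all of it. The operator $\Phi$ is monotone and MSO-definable, and $\dep(\AB)$ is the least $n$ such that the goal holds in $\AB\cup\Phi^n(\emptyset)$.

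Define $\Phi'(X)$ to be empty on trees that do not encode a solvable ABox. On the other trees let it be the set of all fluent assertions if the goal holds in $\AB\cup X$, and $\Phi(X)$ otherwise; nodes of $X$ that represent no assertion are ignored. Then $\Phi'$ is monotone, so it is defined by the formula $\exists X'(X'\subseteq X\wedge x\in\Phi'(X'))$, which is positive in $X$. On a solvable ABox its stages increase strictly until the goal holds, and are complete one step later. The iteration thus ends after $\dep(\AB)$ or $\dep(\AB)+1$ steps. By Lemma~\ref{lem:tw} and Theorem~\ref{thm:trees}(a), finiteness of $\dep(\DM)$ is decidable.

\emph{Length.} Let $\psi(X)$ say that the tree encodes an ABox $\AB$ and $X$ is the set of assertions inserted by some plan for $\AB$. This is an MSO property: the goal holds in $\AB\cup X$, and $X$ is the least set closed under the applicable instances whose insertions all lie in $X$. A plan of length $n$ inserts at most $mn$ assertions, where $m$ is the largest number of atoms that an action inserts. Conversely, a plan that inserts $X$ can be shortened to at most $|X|$ instances by dropping those that insert nothing new. By Lemma~\ref{lem:tw} and Theorem~\ref{thm:trees}(b), finiteness of $\len(\DM)$ is decidable.

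\emph{The values.} For each $n$, the statements ``if $\AB$ is solvable then $\len(\AB)\le n$'' and ``if $\AB$ is solvable then $\dep(\AB)\le n$'' are MSO sentences, and their validity on finite trees is decidable. If a supremum is finite, test $n=0,1,2,\dots$ until the sentence is valid.
\end{proof}

\subsection{Why conflicts are excluded}

If an action can be blocked by an inconsistency, the absence of a short plan can force role assertions to be present. A conventional tiling argument then applies.

\begin{proposition}\label{prop:conflict}
Both uniform bound problems are undecidable for domains with two actions whose terminology consists of Datalog axioms and one axiom $L\sqcap\exists h.M\sqsubseteq\bot$.
\end{proposition}
\begin{proof}
It is undecidable whether a finite set of Wang tiles tiles the quadrant \cite{berger}. Let $\Sigma$ consist of roles $h,v$, classes $\sn{Start}$, $\sn{End}$ and a class $A_\tau$ for each tile $\tau$. Besides $L\sqcap\exists h.M\sqsubseteq\bot$, take the axioms
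\begin{gather*}
\sn{End}\sqsubseteq\sn{Good},\qquad A_\tau\sqcap\exists h.\sn{Good}\sqcap\exists v.\sn{Good}\sqsubseteq\sn{Good},\qquad \sn{Start}\sqcap\sn{Good}\sqcap\sn{Done}\sqsubseteq\sn{Goal},\\
\sn{End}\sqsubseteq\sn{Done},\qquad\exists h.\sn{Done}\sqsubseteq\sn{Ready},\qquad\exists v.\sn{Done}\sqsubseteq\sn{Ready},
\end{gather*}
and $A_\tau\sqcap\exists h.A_{\tau'}\sqsubseteq\sn{Goal}$ for tiles that do not match horizontally, and likewise for $v$. The goal is $\{\sn{Goal}(x)\}$. The actions are $\sn{Ready}(x)\Rightarrow\sn{Done}(x)$ and
\[
h(x,y),\ v(x,z),\ v(y,u)\ \Rightarrow\ L(z),\ M(u),\ \sn{Goal}(x).
\]

Suppose that the quadrant can be tiled. Take as ABox the tiled triangle $\{(j,j')\in\mathbb N^2\mid j+j'\le k\}$ with its grid edges, with $\sn{Start}$ at the origin and $\sn{End}$ on the hypotenuse. Every applicable instance of the second action causes an inconsistency. The first action solves the ABox and needs $k$ rounds. So both suprema are infinite.

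Conversely, let $\AB$ be solvable with $\len(\AB)=k\ge2$. Then $\AB$ contains no mismatch, and every applicable instance of the second action causes an inconsistency. The latter means that $h(x,y),v(x,z),v(y,u)\in\AB$ implies $h(z,u)\in\AB$. Plans use only the first action, so some individual $a_{0,0}$ is in $\sn{Start}$ and $\sn{Good}$. Every path of $h$- and $v$-edges from it to $\sn{End}$ has length at least $k$, since such a path gives a plan. An individual in $\sn{Good}$ but not in $\sn{End}$ has a tile, an $h$-successor in $\sn{Good}$ and a $v$-successor in $\sn{Good}$. We can therefore choose individuals $a_{j,j'}$ in $\sn{Good}$ for $j+j'<k$, each with a tile, such that $h(a_{j,0},a_{j+1,0})$ and $v(a_{j,j'},a_{j,j'+1})$ are in $\AB$. Induction on $j'$ gives $h(a_{j,j'},a_{j+1,j'})\in\AB$. So the triangle $j+j'<k$ can be tiled. If either supremum is infinite, this holds for arbitrarily large $k$, and the quadrant can be tiled by K\"onig's lemma.
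\end{proof}

\section{Fixing the Disjunctive Part}
\label{sec:templates}

In Section~\ref{sec:one} the covering axiom grows with the complex. We now fix it, together with the constraints on the colours, and let only the Datalog part of the domain vary.

\subsection{Domains over a template}

A \emph{template} $B$ is a finite non-empty structure with finitely many binary relations, whose symbols we use as role names. Its terminology $\TB_B$ consists of
\[
\top\sqsubseteq\textstyle\bigsqcup_{c\in B}C_c
\qquad\text{and}\qquad
\exists\sn{has}.(C_c\sqcap\exists R.C_{c'})\sqsubseteq\sn{Clash}\quad\text{for all $R$ and all }(c,c')\notin R^B .
\]
A \emph{domain over $B$} has a terminology $\TB_B\cup\HB$, where $\HB$ consists of Datalog axioms. We require that the classes $C_c$ occur only in $\TB_B$, and that $\sn{Clash}$ occurs only in $\TB_B$, in preconditions and in the goal. In particular these classes are not in $\Sigma$. By Lemma~\ref{lem:col}, $\sn{Clash}(r)$ is entailed iff the entailed $R$-edges that start in $\sn{has}$-successors of $r$ form a structure without a homomorphism to $B$. Actions do not affect this.

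A template has \emph{bounded width} if a Datalog program defines the finite structures without a homomorphism to it. We call it \emph{hard} if its core $B'$ has disjoint non-empty subsets $B_0,B_1$ such that, for every $Q\subseteq\{0,1\}^n$, the relation
\[
\widehat Q=\bigcup_{q\in Q}B_{q_1}\times\dots\times B_{q_n}
\]
is primitive positive definable in $B'$, with equality and with constants for all elements. This is the relational form of the hardness condition of Bulatov, Jeavons and Krokhin \cite{bjk}; see \cite{bkw} for equivalent forms. The homomorphism problem of a hard template is \textsc{NP}-complete, and that of every other template is solvable in polynomial time \cite{bulatov17,zhuk}.

\begin{theorem}[Templates]\label{thm:templates}
Let $B$ be a template.
\begin{enumerate}[label=(\alph*)]
\item If $B$ has bounded width, both uniform bound problems are decidable for domains over $B$.
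\item If $B$ is hard, both are undecidable for domains over $B$ with four actions.
\end{enumerate}
\end{theorem}

Part (b) does not follow from Theorem~\ref{thm:main} by simply substituting gadgets. An ABox may share individuals between gadgets in any way, and the domain cannot forbid this. The next lemma makes such sharing harmless, by letting the reasoner carry coordinates through a gadget at no cost in actions.

\subsection{Structures with coordinates}

A \emph{basic condition} on numbers $\alpha,\beta\in\{0,\dots,k\}$ has one of the forms $\alpha=0$, $\alpha=k$, $\alpha=\beta$ and $|\alpha-\beta|\le1$. A \emph{scheme} consists of a finite set of \emph{sorts} and a finite set of \emph{links}. A link is a tuple $(R,s,s',\theta)$, where $R$ is a relation symbol of $B$, $s$ and $s'$ are sorts, and $\theta(z,z')$ is a conjunction of basic conditions on the eight coordinates of two vectors $z,z'$ of length four.

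For each $k\ge0$ the scheme defines a structure $J_k$. Its elements are the pairs $(s,z)$ of a sort and a vector $z\in\{0,\dots,k\}^4$. It has an $R$-edge from $(s,z)$ to $(s',z')$ iff $\theta(z,z')$ holds for some link $(R,s,s',\theta)$.

\begin{lemma}[From schemes to domains]\label{lem:scheme}
From a scheme one can compute a domain $\DM$ over $B$ with four actions such that
\[
\len(\DM)=\dep(\DM)=\sup\{k\mid J_k\text{ has no homomorphism to }B\}.
\]
\end{lemma}
\begin{proof}
The actions are $\sn{Ready}_j(x)\Rightarrow\sn{Done}_j(x)$ for $j=1,\dots,4$, and the goal is $\{\sn{Clash}(x),\sn{Reached}(y)\}$. The vocabulary $\Sigma$ consists of $\sn{has}$, $\sn{next}$, $\sn{Start}$, $\sn{End}$ and one fresh role $\lambda$ for each link. The set $\HB$ contains
\[
\sn{Start}\sqsubseteq\sn{Done}_1,\qquad\exists\sn{next}.\sn{Done}_1\sqsubseteq\sn{Ready}_1,\qquad\sn{End}\sqcap\sn{Done}_1\sqsubseteq\sn{Reached},
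\]
and $\sn{Sort}_s\sqcap\sn{Sort}_{s'}\sqsubseteq\sn{Reached}$ for all sorts $s\neq s'$. For each link $\lambda=(R,s,s',\theta)$ it contains $\lambda\sqsubseteq R$, $\exists\lambda.\top\sqsubseteq\sn{Sort}_s$ and $\exists\lambda^-.\top\sqsubseteq\sn{Sort}_{s'}$, and the implications below for the conditions in $\theta$. Each has the further premise $\lambda(x,y)$. We write $\sn{Done}(z_j)$ for $\sn{Done}_j(x)$ and $\sn{Done}(z'_j)$ for $\sn{Done}_j(y)$, and likewise for $\sn{Ready}$.
\begin{center}\small
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Condition} & \textbf{Implications, given $\lambda(x,y)$}\\ \midrule
$\alpha=0$ & $\sn{Done}(\alpha)$\\
$\alpha=k$ & $\sn{Done}(\alpha)\to\sn{Reached}(x)$\\
$\alpha=\beta$ & $\sn{Done}(\alpha)\to\sn{Done}(\beta)$ and $\sn{Done}(\beta)\to\sn{Done}(\alpha)$\\
$|\alpha-\beta|\le1$ & $\sn{Done}(\alpha)\to\sn{Ready}(\beta)$ and $\sn{Done}(\beta)\to\sn{Ready}(\alpha)$\\
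\bottomrule
\end{tabular}
\end{center}
Each implication has a single role atom, so it can be written as a Datalog axiom.

\emph{Upper bound.} Let $\AB$ be solvable with $\len(\AB)=n\ge1$. Some assertion $\sn{Clash}(r)$ is entailed from the start, so $n$ is the least number of actions after which an assertion $\sn{Reached}(a)$ is entailed. Since $n\ge1$, every end of an edge $\lambda(a,a')\in\AB$ has exactly one sort. Let $\ell_j(a)$ be the least number of actions after which $\sn{Done}_j(a)$ is entailed. Map each individual $a$ with a sort to the pair of its sort and the vector $(\min(\ell_j(a),n))_{j\le4}$. For an edge $\lambda(a,a')$, the four rows of the table say that a value of $\ell$ is $0$, that it is at least $n$, that two values are equal, and that each of two values is at most the other plus one. So the vectors of $a$ and $a'$ satisfy $\theta$ with $k=n$. All entailed $R$-edges come from links, hence they are mapped to edges of $J_n$. As $\sn{Clash}(r)$ is entailed, $J_n$ has no homomorphism to $B$.

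\emph{Lower bound.} Suppose that $J_k$ has no homomorphism to $B$. Let $\AB_k$ contain $\lambda((s,z),(s',z'))$ for every link $\lambda=(R,s,s',\theta)$ and all $z,z'$ with $\theta(z,z')$. Add a root with $\sn{has}$-edges to all elements of $J_k$. Add fresh individuals $m_0,\dots,m_k$ with $\sn{Start}(m_0)$, $\sn{End}(m_k)$ and $\sn{next}(m_{j+1},m_j)$ for $j<k$. The root is in $\sn{Clash}$ and the path gives a plan.

Assign the value $z_j$ to the assertion $\sn{Done}_j((s,z))$ and the value $j$ to $\sn{Done}_1(m_j)$. By induction on $n$, after $n$ rounds every entailed $\sn{Done}$ assertion has a value, and this value is at most $n$. No individual has two sorts, so $\sn{Reached}$ needs a $\sn{Done}$ assertion of value $k$. Hence $\dep(\AB_k)\ge k$.
\end{proof}

\begin{lemma}[From frames to schemes]\label{lem:gadget}
Let $B$ be hard. From a loop frame $F$ one can compute a scheme such that, for all $k$, $J_k$ has a homomorphism to $B$ iff $F$ has a $k$-filling.
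\end{lemma}
\begin{proof}
We may replace $B$ by its core. Take propositional variables $X_{v,p}$ for $v\in V$ and $p\in\{0,\dots,k\}^2$. The following clauses are satisfiable iff a $k$-filling exists:
\begin{align*}
&\textstyle\bigvee_{v\in V}X_{v,p}, &&\neg X_{u,p}\vee\neg X_{v,p}\quad\text{for }u\neq v,\\
&\textstyle\bigvee_{v\in V_i^b}X_{v,p}\quad\text{for }p_i=bk, &&\neg X_{u,p}\vee\neg X_{v,q}\quad\text{for }(u,v)\notin E\text{ and close }p,q.
\end{align*}
Each clause has at least two variables, and its variables are distinct. A clause is given by one of finitely many \emph{types}, which do not depend on $k$, and by a vector $(p,q)\in\{0,\dots,k\}^4$, where we put $q=p$ if $q$ is not mentioned. The vectors of a type are the solutions of a fixed conjunction of basic conditions, and there is at least one for every $k$.

For each type let $Q$ be the set of satisfying assignments of its clause, and find by search a primitive positive definition of $\widehat Q$. Remove its equalities by identifying variables with each other and with constants. No two free variables are identified, because any two positions differ in some tuple of $Q$. No free variable is identified with a constant, because each position takes both values in $Q$. No two constants are identified, because $Q\neq\emptyset$. What remains is a finite \emph{gadget} whose elements are the free variables, some \emph{inner} elements, and constants.

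Form a structure from one copy of $B$, one element for each $X_{v,p}$, and one gadget for each clause. The gadget has its own inner elements, and its constants are the elements of the copy of $B$. A satisfying assignment gives a homomorphism from this structure to $B$: fix one element in each of $B_0$ and $B_1$ as the images of false and true variables, and extend over each gadget. Conversely, a homomorphism to the core $B$ is an automorphism on the copy of $B$. After composing with its inverse, it sends the variables into $B_0\cup B_1$ and yields a satisfying assignment.

It remains to describe this structure by a scheme. An element $c$ of the copy of $B$ gets the sort $c$ and the zero vector. The element $X_{v,p}$ gets the sort $v$ and the vector $(p,0,0)$. An inner element gets as its sort the type of its clause together with its name in the gadget, and it gets the vector $(p,q)$ of its clause. We take one link for each edge of $B$ and one for each edge of each gadget. If an end of a gadget edge is inner, the link states the conditions of the type for that end and expresses the other vector by equalities and zeros. If no end is inner, it states which coordinates are zero, that the points of two variables are equal or close as the type requires, and the condition $p_i=bk$ if the type has one and an end is a variable. These are basic conditions. The resulting $J_k$ is the structure above together with isolated elements.
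\end{proof}

\subsection{The classification}

\begin{proof}[Proof of Theorem~\ref{thm:templates}]
(a) The terminology is conflict-free by Lemma~\ref{lem:col}. For a class other than $\sn{Clash}$ in a precondition or the goal, $\HB$ itself gives a Datalog rewriting. For $\sn{Clash}$, take the program for the structures without a homomorphism to $B$, add an argument $r$ to its intensional predicates, and let it read the entailed edges that start in $\sn{has}$-successors of $r$. Now apply Theorem~\ref{thm:dec}.

(b) Lemmas~\ref{lem:gadget} and~\ref{lem:scheme} turn a loop frame $F$ into a domain over $B$ with $\len(\DM)=\dep(\DM)=\fil(F)-1$. Apply Corollary~\ref{cor:fill}.
\end{proof}

\begin{corollary}[Graphs]\label{cor:graphs}
Let $B$ be a finite undirected graph. The uniform bound problems for domains over $B$ are decidable if $B$ is bipartite or has a loop, and undecidable otherwise.
\end{corollary}
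\begin{proof}
In the first case the core of $B$ is a vertex, a loop or an edge, and each of these has bounded width. Every other graph is hard, by Bulatov's algebraic form of the Hell--Ne\v set\v ril theorem \cite{bulatov05}.
\end{proof}

In particular, a test for two-colourability keeps the problems decidable, and a test for three-colourability makes them undecidable. Neither statement depends on an assumption from complexity theory.

\section{Discussion and Conclusion}
\label{sec:discussion}

We asked whether the bounds of a TDKG planner can be fixed once for a domain without losing any solvable ABox. For class-inserting actions over conflict-free $\ALCHI$ terminologies with Datalog rewritings, an algorithm answers the question and finds the least bound. With one covering axiom no algorithm does, even for a single action. The difference lies in the shape of the data that need long plans. With Datalog rewritings, tree-like ABoxes are the worst case. In the domains of Section~\ref{sec:one} the worst case is a square, and deciding whether all squares are solvable is as hard as the word problem for groups.

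\paragraph{Limitations.}
\begin{itemize}[leftmargin=1.2em]
\item \emph{The classification has a gap.} Theorem~\ref{thm:templates} says nothing about templates that are tractable but do not have bounded width, such as encodings of linear equations over a finite field.
\item \emph{Scope of the positive result.} Theorem~\ref{thm:dec} does not cover deletion, insertion of roles, creation of individuals, nominals or number restrictions. Its proof goes through MSO and gives no elementary bound on the running time.
\item \emph{Depth is semantic.} It counts the rounds of the best plan. We do not claim that the heuristic search of \APT{} finds such a plan whenever $R$ is at least the depth.
\end{itemize}

\paragraph{Future work.} The main open question is whether the uniform bound problems are decidable over every template that is not hard. A positive answer would make their decidability border coincide with the border of the constraint satisfaction dichotomy. The exact complexity for conflict-free Horn terminologies is also open.

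\end{document}
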